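# A Graphical Criterion for the Existence of Optimal Sparse ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training problem of a ReLU network can lack an optimal solution even on a finite data set. Le, Riccietti and Gribonval asked which sparsity patterns guarantee an optimum for every such data set. We define a class of architectures called funnels, which can be recognized in linear time. Among architectures of any depth in which every hidden neuron has at least two incoming edges, we prove that exactly the funnels have this guarantee. The same criterion is exact for all architectures with one hidden layer, and for all architectures whose first layer is fully connected and narrower than the input.

## 1 Introduction

Training a neural network is usually posed as minimizing a loss over the parameters of a fixed architecture. The minimum need not exist. In that case every minimizing sequence of parameters diverges, whichever algorithm produces it. For approximation on a continuous domain, this phenomenon is well documented (Girosi and Poggio, 1990; Petersen et al., 2021).

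We study ReLU networks with a prescribed sparsity pattern on finite data sets. An optimum always exists for a fully connected network with one hidden layer and one output (Arora et al., 2018), but it can fail to exist with two outputs (Lim et al., 2022). Le et al. (2023, Question 3.1) asked under which conditions on the sparsity pattern an optimum exists for every finite data set. They proved existence for all patterns with one hidden layer and one output. They also gave a necessary condition: the set of products of matrices with the prescribed supports must be closed.

These results leave most architectures unclassified. The sufficient condition covers neither deep networks nor several outputs. The necessary condition holds for every fully connected architecture, including the counterexample of Lim et al. (2022), so it is not exact even for one hidden layer.

We therefore introduce *funnels* and establish three facts about them. First, training a funnel always has an optimum. Second, under any of the three conditions in the abstract, every other architecture has a finite data set without an optimum. Third, funnels can be recognized in linear time. Our classification does not cover architectures that violate all three conditions, and Section 4.3 shows that the criterion has exceptions among them.

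The first fact is a short extension of known arguments: the enumeration of activation patterns (Arora et al., 2018) and the normalization of neurons with a single child (Brand et al., 2023). The second is the main contribution. Its difficulty is that a large network may use spare neurons to fit a local obstruction. We prevent this by constructing a limit of networks that determines as many algebraically independent numbers as the architecture has free parameters, and by showing that an exact fit would need one more. Reading weights from the boundaries of linear regions is a known technique in work on identifiability (Rolnick and Kording, 2020; Phuong and Lampert, 2020; Grigsby et al., 2023; Grillo and Montúfar, 2026). We need it for sparse graphs and discontinuous limits, and give a self-contained construction.

## 2 Notation and Definitions

Bold letters denote sets of vertices, and $\sigma(z)=\max(z,0)$.

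**Definition 1 (Architecture).** An architecture $\mathcal G$ is a directed graph with layers $\mathbf V_0,\dots,\mathbf V_L$, $L\ge2$, in which every edge goes from one layer to the next. The vertices of $\mathbf V_0$ are *inputs*, those of $\mathbf V_L$ are *outputs*, and the others are *hidden*. We call $\mathbf V_1$ the *first layer*.

A *network* assigns a real weight $w_{vq}$ to each edge $q\to v$ and a real bias $b_v$ to each non-input vertex. At an input $x$ it computes
$$z_v=b_v+\sum_{q\in \mathrm{Pa}(v)}w_{vq}f_q,$$
where $\mathrm{Pa}(v)$ is the set of parents, $f_q=x_q$ for inputs, and $f_q=\sigma(z_q)$ for hidden vertices. Its value is $y(x)=(z_i(x))_{i\in\mathbf V_L}$.

A hidden vertex is *active* at $x$ if $z_v(x)>0$, and the set of active vertices is the *pattern* at $x$. Replacing $\sigma$ by the identity on a pattern and by zero elsewhere gives an affine map, the *pattern map*. It agrees with $y$ at the points that have this pattern. Its coefficients are integer polynomials in the weights and biases.

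A hidden vertex can be *rescaled* without changing $y$: multiply its bias and incoming weights by $c>0$ and divide its outgoing weights by $c$.

A hidden vertex that lies on no path from an input to an output is constant or irrelevant. Deleting such vertices does not change the set of functions computed. **We assume throughout that they have been deleted.** A hidden vertex is *branching* if it has at least two children.

**Definition 2 (Well-posedness).** For a finite set $\Omega$ of input vectors, let $\mathcal F(\Omega)$ be the set of arrays $(y(x))_{x\in\Omega}$ computed by networks on $\mathcal G$. The architecture is *well-posed* if $\mathcal F(\Omega)$ is closed for every finite $\Omega$.

This is the property in the question of Le et al. (2023). If $\mathcal F(\Omega)$ is closed, every continuous coercive loss of the predictions attains its minimum. If it is not, labels in $\overline{\mathcal F(\Omega)}\setminus\mathcal F(\Omega)$ give a squared loss whose infimum is zero and is not attained.

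## 3 Funnels

When a hidden vertex has one child, rescaling moves the size of its outgoing weight towards the inputs. When it has two children, the ratio of the two weights cannot be removed. As this ratio diverges, one child can retain the value of the vertex while the other magnifies a vanishing perturbation of it. The following definition excludes the configurations in which we will exploit this.

### 3.1 Definition

**Definition 3 (Funnel).** An architecture is a *funnel* if

- **(A)** no hidden vertex has two hidden children, and
- **(B)** a hidden vertex with at least two output children is the only parent of each of them.

The edges leaving the inputs are unrestricted. Under (A), the hidden vertices form disjoint trees with leaves in $\mathbf V_1$ and roots in $\mathbf V_{L-1}$. Condition (B) fails exactly when there are hidden vertices $h\ne h'$ and outputs $g\ne g'$ with
$$h\to g,\qquad h\to g',\qquad h'\to g. \tag{1}$$

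### 3.2 Criterion for Well-Posedness

To recognize a funnel, run one search from the inputs and one backward search from the outputs, and delete the hidden vertices missed by either. Then check (A) and (B) from the degrees. This takes time linear in the numbers of vertices and edges.

**Theorem 4.** *Every funnel is well-posed. Conversely, a well-posed architecture is a funnel if at least one of the following holds:*

- **(H1)** *there is one hidden layer;*
- **(H2)** *every input is a parent of every vertex of $\mathbf V_1$, and $|\mathbf V_1|<|\mathbf V_0|$;*
- **(H3)** *every hidden vertex has at least two parents.*

The proof is assembled in Appendix E. The case (H1) is elementary and is presented in Section 4.2.

## 4 Demonstrations

### 4.1 Fully Connected and Structured Architectures

Consider a fully connected architecture whose input and hidden layers all have width at least two. It satisfies (H3), so it is well-posed exactly when it has one hidden layer and one output. In particular, a second hidden layer destroys the guarantee of Arora et al. (2018) at all these widths.

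In a butterfly architecture, every hidden vertex has two parents and two children, and every output has two parents. No such architecture is well-posed. More generally, under any condition of Theorem 4, well-posedness forces the edges between non-input vertices to form a forest.

### 4.2 An Explicit Data Set for One Hidden Layer

**Proposition 5.** *An architecture with $L=2$ that is not a funnel is not well-posed.*

*Proof.* Take vertices as in (1), and let $n$ be the number of hidden vertices. Use the inputs $(\tau,\dots,\tau)$ for $\tau=-2,-1,\dots,4n$. On this line each hidden $z_v$ can be any affine function of $\tau$. Set
$$z_h=\tau+\tfrac1{2K},\quad z_{h'}=\tau-\tfrac1{2K},\quad w_{gh}=K,\quad w_{gh'}=-K,\quad w_{g'h}=1.$$
Let the other hidden vertices compute $\sigma(\tau-4j)$, $j=1,\dots,n-2$, each with weight one on one outgoing edge. All remaining output weights and biases are zero. As $K\to\infty$ the outputs converge. At $\tau=-2,\dots,2$, the limits at $g$ and $g'$ are $(0,0,\frac12,1,1)$ and $(0,0,0,1,2)$.

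Suppose a network $y$ fits the limit. Along the line it has at most $n$ breakpoints $\xi$. If $\kappa_\xi$ is the vector of slope changes at $\xi$, then
$$\Delta y(j):=y(j-1)-2y(j)+y(j+1)=\sum_{|\xi-j|<1}(1-|\xi-j|)\,\kappa_\xi .$$
The data give $\Delta y(j)\neq0$ for the $n$ values $j=-1,1,4,8,\dots,4(n-2)$. Each of the corresponding disjoint intervals $(j-1,j+1)$ thus contains exactly one breakpoint, and there are no others. Since $\Delta y_{g'}(\pm1)=0$, the slope of $y_{g'}$ changes at neither breakpoint in $(-2,2)$. This contradicts $\Delta y_{g'}(0)=1$. ∎

### 4.3 An Exception Outside the Three Conditions

Let a single input feed one hidden vertex $h$. From $h$, let two disjoint paths, each with two further hidden vertices, lead to two outputs. This architecture violates (A), but it is well-posed.

To see this, note that any chain of single ReLUs computes a function $b+c\min(\max(x,\alpha),\beta)$, where on a finite set we may take $\alpha\le\beta$ finite. Two ReLUs suffice for such a function, because
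$$\min(\max(x,\alpha),\beta)=\beta-\sigma(\beta-\alpha-\sigma(x-\alpha)).$$
We can make $h$ compute a shift of $x$ on $\Omega$. Hence $\mathcal F(\Omega)$ is the same as for the funnel in which each path has its own copy of $h$.

## 5 Conclusion

Under each condition of Theorem 4, the existence of optimal parameters for all finite data sets is decided by a degree check on the graph. The remaining case consists of deep architectures that contain a hidden vertex with a single parent and do not satisfy (H2). The negative results are worst-case statements. They do not say how often a data set lacks an optimum, and the proof under (H3) does not exhibit the data set explicitly.

## Appendix A. Well-Posedness of Funnels

**Proposition 6.** *Every funnel is well-posed.*

*Proof.* Fix $\Omega$. For $r\in\mathbf V_{L-1}$, let $P_r\subseteq\mathbb R^\Omega$ be the set of possible vectors $(f_r(x))_{x\in\Omega}$. By rescaling from the parents of $r$ towards the leaves, we can put all weights between vertices of its tree in $\{-1,0,1\}$ without changing $f_r$.

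Fix these weights and a pattern for each $x\in\Omega$. All values $z_v(x)$ become linear functions of the first-layer weights and the biases. They are the true values whenever they are nonnegative on the pattern and nonpositive off it. These constraints define a polyhedral cone. Thus $P_r$ is a finite union of linear images of polyhedral cones, which are again polyhedral cones.

By (B), the outputs split into groups of two kinds, and different groups depend on disjoint sets of parameters.

*A single output whose parents have no other child.* Its values form the set $\mathbb R\mathbf 1+\sum_r(P_r\cup-P_r)$, where the sum is over its parents. This is a finite union of polyhedral cones, so it is closed.

*The children of a branching vertex $r$.* Their values are the tuples $(b_i\mathbf 1+w_ip)_i$ with $p\in P_r$. A tuple has this form exactly when each member lies in $\mathbb R\mathbf 1+(P_r\cup-P_r)$ and the members span at most one dimension modulo $\mathbb R\mathbf 1$. Both conditions are closed.

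Hence $\mathcal F(\Omega)$ is a product of closed sets. ∎

## Appendix B. Limits of Networks

We restrict the inputs to a linear subspace, identified with $\mathbb R^m$. A *limit* is a map $\bar y:\mathbb R^m\to\mathbb R^{\mathbf V_L}$ that is a pointwise limit of networks. If the architecture is well-posed, then for each limit and each finite set some network agrees with the limit on that set. A *piece* of $\bar y$ is an affine map that agrees with $\bar y$ on a nonempty open set.

**Lemma 7 (Pieces are forced).** *Let $\mathcal A$ be a finite set of pieces of $\bar y$. There is a finite set $\Omega_0$ such that every network agreeing with $\bar y$ on $\Omega_0$ has all members of $\mathcal A$ among its pattern maps.*

*Proof.* Let $H$ be the number of hidden vertices. For each piece, take $m2^H+1$ points in general position in an open set on which it agrees with $\bar y$. In any network, some $m+1$ of these points share a pattern. They are affinely independent, so the pattern map equals the piece. ∎

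Under (H3) we use the plane $x_i=t+is$, $(s,t)\in\mathbb R^2$, with the inputs numbered $1,2,\dots$. Any two input coordinates span the linear functions of $(s,t)$. We may therefore regard each first-layer vertex as having exactly the two parents $s$ and $t$. Let $D$ be the number of edges of this planar architecture plus the number of outputs.

**Lemma 8 (Counting).** *Assume (H3). Let $\bar y$ be a discontinuous limit on the plane, and let $\mathbb F$ be the field generated over $\mathbb Q$ by the coefficients of finitely many of its pieces. Let $x_1,x_2\in\mathbb F^2$, and let $\mathbb F_1$ be generated by $\mathbb F$ and the coordinates of $\bar y(x_1)$ and $\bar y(x_2)$. If $\mathbb F_1$ has transcendence degree at least $D$ over $\mathbb Q$, then the architecture is not well-posed.*

*Proof.* Suppose it is well-posed. By rescaling, it suffices to consider networks whose hidden biases lie in $\{-1,0,1\}$. The parameter vector $\theta$ of such a network generates a field $\mathbb Q(\theta)$ of transcendence degree at most $D$.

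Take $\Omega_0$ from Lemma 7. Let $\Theta$ be the set of these parameter vectors that fit $\bar y$ on $\Omega_0\cup\{x_1,x_2\}$. For any two further points, some member of $\Theta$ also fits $\bar y$ at both. If $\Theta$ were bounded, its networks would share a Lipschitz constant, and $\bar y$ would be Lipschitz. Hence some coordinate is unbounded on $\Theta$.

The set $\Theta$ is semialgebraic, and projections of semialgebraic sets are semialgebraic by the Tarski–Seidenberg theorem (Bochnak et al., 1998). The range of this coordinate therefore contains an interval. Since $\mathbb F_1$ is countable, some $\theta\in\Theta$ has a coordinate that is transcendental over $\mathbb F_1$.

By Lemma 7, $\mathbb Q(\theta)$ contains $\mathbb F$. It thus contains the coordinates of $x_1,x_2$ and the values of the network at these points. So $\mathbb Q(\theta)\supseteq\mathbb F_1$, and its transcendence degree is at least $D+1$, a contradiction. ∎

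## Appendix C. Architectures with a Narrow First Layer

**Proposition 9.** *Under (H2), an architecture that is not a funnel is not well-posed.*

*Proof.* Number the first-layer vertices $1,\dots,n$ and use only the inputs $x_1,\dots,x_{n+1}$. We construct a limit with two properties:

1. the gradients of the coordinates of finitely many pieces span $\langle e_1,\dots,e_n\rangle$;
2. $\bar y(x)\ne\bar y(x+e_{n+1})$ for some $x$.

This suffices. The gradients of pattern maps lie in the row space of the first weight matrix, which has dimension at most $n$. For a network fitting the set from Lemma 7, this space must be $\langle e_1,\dots,e_n\rangle$. That network ignores $x_{n+1}$, so it cannot also fit the two points in property 2.

Below, $z_j=x_j$ in the first layer unless stated otherwise, and $K\to\infty$.

*Condition (A) fails.* Let $h$ have hidden children $g\neq g'$. Let $n_j$ count the paths from the first-layer vertex $j$ to $h$, including the trivial path if $j=h$. Choose $p$ with $n_p>0$ and set $z_p=x_p+x_{n+1}/K$. Beyond the first layer, set all weights and biases to one, with two exceptions. We set $w_{gh}=-K$, and if $h\notin\mathbf V_1$ we choose its bias so that $z_h=\sum_jn_j\sigma(z_j)-1$. All hidden vertices beyond the first layer, except possibly $g$ and $h$, are always active.

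On the region where $x_j>2$ and the other first $n$ coordinates are negative, the limit is an affine function of $x_j$ alone. Some output has positive slope there. Indeed, if $n_j>0$ there is an active path through $h$ and $g'$. If $n_j=0$, then $h$ is inactive and every path from $j$ is active. This proves property 1.

Now take $x_p=1/n_p$, or $x_p=0$ if $p=h$, and keep the other first $n$ coordinates negative. For $x_{n+1}\in\{0,1\}$, the limit of $f_g$ is $\sigma(\rho-n_px_{n+1})$ with a constant $\rho\ge1$. The other limits in the layer of $g$ do not depend on $x_{n+1}$. All later weights are positive, so property 2 follows.

*Condition (A) holds and (B) fails.* Take vertices as in (1), and leaves $p,p'$ of the trees of $h,h'$. Use unit weights and zero biases inside the trees, so that each root computes the sum of its leaves. Set
$$z_p=Kx_p+x_{n+1},\quad z_{p'}=z_p-x_{p'},\quad w_{gh}=1,\quad w_{gh'}=-1,\quad w_{g'h}=1/K.$$
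Give each other root weight one on one outgoing edge, and set the remaining output parameters to zero.

For $x_p<0$, each leaf $j\ne p,p'$ yields a piece with gradient $\pm e_j$. For $x_p>0$ with those leaves inactive, $\bar y_g=x_{p'}$ and $\bar y_{g'}=x_p$. This proves property 1. For $x_p=0$ and $x_{p'}=1$ with those leaves inactive, $\bar y_g=\sigma(x_{n+1})-\sigma(x_{n+1}-1)$, which proves property 2. ∎

## Appendix D. Architectures with at Least Two Parents per Hidden Vertex

We assume (H3), work on the plane, and verify the hypotheses of Lemma 8. The numbers called *parameters* below are chosen successively from nonempty open sets, each transcendental over the previous ones. They are therefore algebraically independent. The difference of two adjacent pieces is called a *jump*.

### D.1 Branching in the Last Hidden Layer Only

**Proposition 10.** *Assume (H3) and $L\ge3$. If (A) holds and (B) fails, the architecture is not well-posed.*

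*Proof.* *The limit.* Take vertices as in (1), and leaves $p,p'$ of the trees of $h,h'$. Call all other leaves *ordinary*. For ordinary leaves $j$ and hidden non-leaves $v$, set
$$z_j=m_j(t+a_js+c_j),\qquad z_v=\sum_{q\in\mathrm{Pa}(v)}f_q-d_v,\qquad m_j,d_v>0 .$$
Give $p$ and $p'$ the formal slope $+\infty$. Choose the slopes $a_j$ distinct and such that, for any two parents of a hidden non-leaf, all leaves of one have smaller slopes than all leaves of the other. Drawing each tree in the plane, with $p$ or $p'$ last, gives such an order. For a leaf $j$ of $v$, let $\tau(j,v)$ be the sum of the thresholds $d$ on the path from $j$ to $v$, including $d_v$, with $\tau(j,j)=0$.

For a number $s_0$ and affine functions $u,e$, set
$$z_p=K(s-s_0)+u,\qquad z_{p'}=K(s-s_0)+u-e .$$
As $K\to\infty$, both $f_h/K$ and $f_{h'}/K$ tend to $A=\sigma(s-s_0)$. Moreover, $f_h-f_{h'}$ has a finite limit $B$ everywhere. For $s<s_0$ both leaves are eventually inactive, and for $s=s_0$ nothing depends on $K$. For $s>s_0$ both paths to the roots are eventually active, and the terms in $K$ cancel.

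For a common child $i$ of $h$ and $h'$, set $w_{ih}=\alpha_i+\beta_i/K$ and $w_{ih'}=-\alpha_i$. For a child of only one of them, give that edge weight $\beta_i/K$. Taking undefined coefficients to be zero, we obtain the limit
$$\bar y_i=b_i+\sum_{r\ne h,h'}w_{ir}f_r+\alpha_iB+\beta_iA .$$

*The parameters.* Fix $\alpha_g=1$ and $\beta_g=0$, and fix one outgoing weight of each other root to one. The parameters are the $m_j,a_j,c_j,d_v$, the remaining output coefficients and biases, $s_0$, and the three coefficients of $e$. Suppose there are $n_1$ leaves, $n_2$ other hidden vertices, $R$ roots, $E$ edges into outputs and $O$ outputs. Then $D=3n_1+n_2-R+E+O$, and the number of parameters is
$$3(n_1-2)+n_2+(E-R)+O+4=D-2 .$$

Before choosing $e$, take two points $x_k=(s_0,t_k)$ with distinct rational $t_k$, so negative that all ordinary leaves are inactive near them. Choose $e$ with $e(x_k)>\tau(p,h)+1$. Take two more parameters $\varepsilon_1,\varepsilon_2\in(0,1)$, and choose $u$ with $u(x_k)=\tau(p,h)+\varepsilon_k$.

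*A jump for each hidden $v\ne p,p'$.* If $v$ has a hidden child with another parent whose leaves have larger slopes, let $j$ be the leaf of $v$ with the largest slope, and let $s\to+\infty$. Otherwise let $j$ be the leaf of $v$ with the smallest slope, and let $s\to-\infty$. In both cases $j$ is ordinary. Move along the line $z_j=\tau(j,v)$ in the chosen direction.

For every leaf $q\ne j$, the value $z_q$ tends to $+\infty$ or $-\infty$, where for $p,p'$ we first let $K\to\infty$. Call the leaf *on* or *off* accordingly. At a far point of the line, the following hold.

- The other leaves of $v$ are off, and the vertices before $v$ on the path from $j$ are active.
- If $v$ is not a root, its child has a leaf that is on, by (H3) and the choice of direction. So all hidden descendants of $v$ are active.
- A vertex that does not have $j$ as a leaf has $z>0$ if one of its leaves is on, and $z<0$ otherwise.

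Hence only $v$ changes state near this point. The jump of $\bar y_i$ is $\kappa_i(z_j-\tau(j,v))$, where $\kappa_i$ is $w_{ir}$, $\alpha_i$ or $-\alpha_i$ according to the root of $v$. For some $i$ we have $\kappa_i=\pm1$.

*Recovery.* Let $\mathbb F$ be generated by the pieces in these jumps and the two pieces adjacent to $x_1$. The jumps of the ordinary leaves show that $\mathbb F$ contains all $m_j,a_j,c_j$. They also give all $w_{ir}$ and $\alpha_i$, because every tree has an ordinary leaf when $L\ge3$. The other jumps give the $d_v$, layer by layer.

To the left and right of $x_1$, the pieces of $\bar y_i$ are
$$b_i\qquad\text{and}\qquad b_i+\alpha_i\bigl(e-\tau(p,h)+\tau(p',h')\bigr)+\beta_i(s-s_0).$$
They give $b_i$, then $e$ from $i=g$, and then all $\beta_i$. Since $\beta_{g'}\ne0$, they also give $s_0$. Thus $x_1,x_2\in\mathbb F^2$.

Finally, $f_h(x_k)=\varepsilon_k$ and $f_{h'}(x_k)=0$, so $\bar y_g(x_k)=b_g+\varepsilon_k$. The limit is discontinuous at $x_1$, and $\mathbb F_1$ contains all $D$ parameters. Lemma 8 applies. ∎

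### D.2 Branching Between Hidden Layers

We now let one weight tend to $-\infty$, so that a branching vertex $h$ switches off one of its children. The remaining children keep $h$ visible at the outputs.

**Proposition 11.** *Assume (H3). If (A) fails, the architecture is not well-posed.*

*Proof.* *Choice of the edge.* Call a hidden vertex *eligible* if it has a branching parent and none of its non-branching parents has a branching ancestor. The children of a branching vertex in the lowest possible layer are eligible. Choose an eligible $g$ in the highest possible layer $\ell$, and a branching parent $h$ of $g$. Partition the hidden vertices other than $g$ into three sets:

- $\mathbf T$ contains the non-branching parents of $g$ and their hidden ancestors.
- $\mathbf S$ contains the other hidden vertices below layer $\ell$, including $h$.
- $\mathbf R$ contains the rest.

Each vertex of $\mathbf T$ has a single child, which lies in $\mathbf T\cup\{g\}$. There are no edges between $\mathbf S$ and $\mathbf T$, and each vertex of $\mathbf S$ has a child other than $g$.

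An edge into a hidden vertex is *regular* unless it is $h\to g$ or leaves $g$. Regular parents and ancestors are defined through regular edges. A hidden vertex with only one regular parent is a *relay*. By (H3), a relay is $g$ or a child of $g$. Two relay children of $g$ cannot share their regular parent: both parents of either child would then be branching, so that child would be eligible in layer $\ell+1$.

*The limit.* Let $z_g$ be formed from the regular parents of $g$ only. Let $u$ be an affine combination of the values of the parents of $h$. Define $\bar y$ by the usual equations, except that
$$f_g=\begin{cases}\sigma(z_g),&z_h<0,\\ \sigma(z_g-\sigma(u)),&z_h=0,\\ 0,&z_h>0.\end{cases}\tag{2}$$
This is a limit: replace $z_h$ by $z_h+u/K$, give $h\to g$ the weight $-K$, and let $K\to\infty$. We choose $u$ last.

*The parameters.* Let $\lambda_v$ be the affine function that $z_v$ becomes when $f_g$ is replaced by zero and all other ReLUs by the identity. For every hidden $v$ we require
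$$\lambda_v=t+a_vs+c_v, \tag{3}$$
and call $a_v$ the *slope* of $v$. The parameters are as follows.

- A first-layer vertex has the parameters $a_v,c_v$.
- A relay with regular parent $q$ has $w_{vq}=1$, so $a_v=a_q$. Its parameter is $b_v>0$.
- Any other hidden vertex has regular parents $q_1,\dots,q_k$, $k\ge2$, listed by increasing slope. Its parameters are $a_v$, $c_v$ and the *minor weights* $w_{vq_3},\dots,w_{vq_k}$. Equation (3) determines $w_{vq_1}$, $w_{vq_2}$ and $b_v$. These two weights depend only on the slopes and the minor weights.
- A hidden child $v$ of $g$ has the additional parameter $w_{vg}$.
- All output weights and biases are parameters.

As an exception, $c_h$ will be rational and is not a parameter. Each hidden vertex has as many parameters as parents, except that $g$ and $h$ each have one fewer. The total is $D-2$.

We choose the slopes of the non-relays first, strictly increasing in the following order:

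1. the vertices of $\mathbf S$ below layer $\ell-1$, layer by layer;
2. the vertices of $\mathbf T$ below layer $\ell-1$, layer by layer;
3. the vertices of layer $\ell-1$ other than $h$;
4. $g$, if it is not a relay, and then $h$;
5. the non-relays of $\mathbf R$, layer by layer.

Slopes increase along regular edges between hidden vertices, strictly except on edges into relays. The regular parents of a vertex have distinct slopes, because relay children of $g$ have distinct regular parents. Thus (3) does determine $w_{vq_1}$ and $w_{vq_2}$.

*Rays.* The *ray* $\gamma$ consists of the points $(-M,\gamma M)$, $M>0$. On it, $\lambda_q=(\gamma-a_q)M+c_q$. Induction over the layers gives the following fact.

> **(F)** Suppose that $\gamma$ exceeds the slopes of all hidden regular ancestors of $q$, and that $\gamma>a_h$ if $g$ is an ancestor of $q$. Then $z_q=\lambda_q$ near every sufficiently far point of the ray.

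Here $\gamma>a_h$ ensures that $z_h=\lambda_h>0$, and hence $f_g=0$.

We say that $\gamma$ is *just below* a slope $a$ if $\gamma<a$ and $\gamma$ exceeds every slope smaller than $a$. We also require that the ray lie in none of the finitely many lines that bound linear regions of the functions constructed so far.

*Witnesses.* We treat the hidden vertices in a topological order: $\mathbf S$ layer by layer with $h$ last, then $\mathbf T$ layer by layer, then $g$, and then $\mathbf R$ layer by layer.

A *witness* of $v$ is a zero $x$ of $z_v$ near which all previously treated $f_q$ are affine and $z_v$ equals a nonconstant affine function $z_v^x$. We make every vertex satisfy $z_v>0$ at all earlier witnesses. At a witness $x$ of $h$, we require this of the vertices of $\mathbf R$ for every value of $f_g$ in $[0,z_g(x)]$.

Small changes of the parameters of $v$ preserve these inequalities and move its witnesses only slightly. It is therefore enough to find one suitable choice for each vertex and then perturb it.

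*(i) Non-relays.* For $v$ outside the first layer, take $\gamma_j$ just below $a_{q_{j+1}}$ for $2\le j<k$, and $\gamma_k$ just below $a_v$. Near far points of the ray $\gamma_j$,
$$f_{q_i}=\lambda_{q_i}\ \text{ for } i\le j,\qquad f_{q_{j+1}}\text{ is constant if } j<k, \tag{4}$$
and $f_g=0$ if $g$ is an ancestor of $v$. The last assertion holds because the regular parents then lie in $\mathbf R$, so $\gamma_j>a_h$. For a non-relay parent, (4) follows from (F). For a relay parent $q$, apply (F) to its regular parent $q'$ and use $f_q=f_{q'}+b_q$.

Set the minor weights to zero. Then $z_v=\lambda_v$ near far points of each of these rays. As $c_v\to\infty$, the zero of $\lambda_v$ on each ray moves to infinity and becomes a witness. At the same time $b_v\to\infty$, so $z_v>0$ at all earlier witnesses. For children of $g$, this last point is handled in (ii).

For a first-layer vertex, use a single ray just below $a_v$. In both cases, call the witness on the ray just below $a_v$ *principal*. There $z_v^x=\lambda_v$, also after the perturbation.

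On every ray used after $h$, (F) gives $z_h=\lambda_h\ne0$ at far points, so $u$ plays no role. For $v\in\mathbf T\cup\{g\}$ these rays have $\gamma<a_h$, so $z_h<0$ at the witnesses of $v$.

*(ii) Hidden children $v$ of $g$, including relays.* On a ray just below $a_h$, we have $f_g=\lambda_g\to\infty$. Fix a far point $x_v$ on it at which $f_g$ exceeds the values of $\sigma(z_g)$ at all earlier witnesses. As $b_v\to\infty$, choose $w_{vg}$ so that $z_v(x_v)=0$. Then
$$w_{vg}=-b_v/f_g(x_v)+O(1).$$
For large $b_v$, the function $z_v$ is nonconstant near $x_v$, so $x_v$ is an additional witness. At an earlier witness $x$, and for any value of $f_g$ in $[0,\sigma(z_g(x))]$,
$$z_v\ge b_v\Bigl(1-\frac{\sigma(z_g(x))}{f_g(x_v)}\Bigr)-O(1)>0 .$$
The witnesses from (i) are unaffected, since $f_g=0$ near them.

*(iii) The vertex $g$, if it is a relay.* Here $z_g=f_q+b_g>0$, where $q$ is the regular parent. Take a point of the line $\lambda_q=0$ with $s$ very negative. Near it, all hidden vertices below layer $\ell-1$ are active, $z_h<0$, and $q$ is the only vertex of layer $\ell-1$ that changes state. We add this point to the list of witnesses at which later vertices must be active.

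*Jumps.* Let $\mu_{iv}$ be the sum, over the paths from $v$ to the output $i$, of the products of their weights. For $v\in\mathbf S$, omit the paths through $g$. Near a witness $x$ of $v\ne h$ from (i) or (ii), we have $\bar y_i=\mu_{iv}f_v+\text{affine}$, so the jump is
$$\mu_{iv}z_v^x. \tag{5}$$
Near a witness $x$ of $h$, we have $\bar y_i=\mu_{ih}f_h+\mu_{ig}f_g+\text{affine}$, so the jump is
$$\mu_{ih}z_h^x-\mu_{ig}z_g^x, \tag{6}$$
where $z_g^x$ is the affine function that equals $z_g$ near $x$. At the point from (iii), the jump is $(\mu_{iq}+\mu_{ig})\lambda_q$ if $q\in\mathbf S$, and $\mu_{ig}\lambda_q$ if $q\in\mathbf T$.

For each hidden $v$, some $\mu_{iv}$ is nonzero. To see this, suppose that the vector of path sums from $v$ to some hidden layer has a nonzero entry at $q$. Take a child $r$ of $q$, with $r\ne g$ if $v\in\mathbf S$. The incoming weights of $r$ depend affinely on its parameters. They range over the whole space if $r$ is an output, and otherwise over the hyperplane on which the regular weights sum to one. No nonzero linear form vanishes on that set. The path sum to $r$ is therefore a nonzero polynomial in the parameters of $r$, over the field generated by the parameters of lower layers. By algebraic independence it is nonzero. Induction over the layers proves the claim.

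*Recovery.* Let $\mathbb F$ be generated by the pieces adjacent to all witnesses. We show that it contains the $D-2$ parameters.

First let $v\ne h$ be a non-relay. At its principal witness, the coefficient of $t$ in (5) is $\mu_{iv}$. Thus $\mathbb F$ contains all $\mu_{iv}$, as well as $a_v$, $c_v$ and the coefficients of every $z_v^x$.

Suppose also that the weights of the regular edges into the regular ancestors of $v$ lie in $\mathbb F$. At the witness on the ray $\gamma_j$, equation (4) gives
$$\sum_{i\le j}w_{vq_i}=\partial_tz_v^x-\sum_{i\ge j+2}w_{vq_i}\,\partial_tf_{q_i}(x), \tag{7}$$
and all derivatives on the right lie in $\mathbb F$. The left side is one for $j=k$. Taking $j=k-1,\dots,2$ in turn gives $w_{vq_k},\dots,w_{vq_3}$, and (3) then gives the other two weights. We use this argument in the following order.

1. It recovers all parameters of $\mathbf S\setminus\{h\}$ and of $\mathbf T$, and those of $g$ if $g$ is not a relay. If $g$ is a relay, the jump from (iii) gives $\mu_{ig}$. In both cases, $\mathbb F$ contains all $\mu_{ig}$ and the gradients of $z_g^x$ at the witnesses of $h$.

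2. By (6), $\mathbb F$ contains the coordinates of $\mu_{ih}\nabla z_h^x$. This gives $\mu_{ih}$ and $a_h$, and (7) gives the weights of $h$. Since $c_h$ is rational, the constant term of (6) at the principal witness gives $b_g$ when $g$ is a relay.

3. The argument now applies to the non-relays of $\mathbf R$, layer by layer. It gives all their parameters except the weights from $g$.

4. Let $r\in\mathbf R$ be a relay with regular parent $q$. All other children $r'$ of $q$ are non-relays, and $\mu_{iq}=\mu_{ir}+\sum_{r'}w_{r'q}\mu_{ir'}$. Hence $\mu_{ir}\in\mathbb F$.

5. For each hidden child $v$ of $g$, the jump at $x_v$ gives the coefficients of $z_v^{x_v}$. Subtracting the known contributions of the regular parents leaves $b_v+w_{vg}\lambda_g$. This gives $w_{vg}$ and $b_v$.

6. The output weights are the numbers $\mu_{iv}$ for $v\in\mathbf V_{L-1}$. Any of the chosen pieces then gives the output biases.

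*The last two parameters.* Take two points $x_1,x_2$ on the line $\lambda_h=0$, close to the principal witness of $h$ and with distinct rational $s$-coordinates. They lie in $\mathbb F^2$. Choose two more parameters $\varepsilon_k\in(0,z_g(x_k))$. Near these points two parents of $h$ have independent gradients, so we can choose $u$ with $u(x_k)=z_g(x_k)-\varepsilon_k$. By (2), $f_g(x_k)=\varepsilon_k$. If $P$ is the piece on the side $z_h>0$, then
$$\bar y_i(x_k)=P_i(x_k)+\mu_{ig}\varepsilon_k .$$
Some $\mu_{ig}$ is nonzero. Hence $\bar y$ is discontinuous at $x_1$, and $\mathbb F_1$ contains all $D$ parameters. Lemma 8 applies. ∎

## Appendix E. Proof of Theorem 4

*Sufficiency.* This is Proposition 6.

*Necessity.* Suppose that the architecture is not a funnel. Proposition 5 covers (H1), and Proposition 9 covers (H2). Under (H3) we may therefore assume $L\ge3$. Proposition 11 applies if (A) fails, and Proposition 10 applies otherwise. ∎

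## References

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

C. Brand, R. Ganian, and M. Rocton. New complexity-theoretic frontiers of tractability for neural network training. *NeurIPS*, 2023.

F. Girosi and T. Poggio. Networks and the best approximation property. *Biological Cybernetics*, 63, 1990.

E. Grigsby, K. Lindsey, and D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. Preprint, 2026.

Q.-T. Le, E. Riccietti, and R. Gribonval. Does a sparse ReLU network training problem always admit an optimum? *NeurIPS*, 2023. arXiv:2306.02666.

L.-H. Lim, M. Michałek, and Y. Qi. Best $k$-layer neural network approximations. *Constructive Approximation*, 55, 2022.

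P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, 21, 2021.

M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.

D. Rolnick and K. P. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
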